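# Consistency of maximum pseudolikelihood from one moment inequality

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Markov random fields serve as models for textures, magnets and many other spatial systems. The data are usually a single large array, and the likelihood contains a normalizing constant that cannot be computed. Besag's pseudolikelihood [2] replaces the likelihood by the product of the one-site conditional probabilities. Geman and Graffigne [7] proved that its maximizer is strongly consistent as the array grows. Their theorem covers identifiable exponential families of lattice fields with finitely many states and translation-invariant, finite-range local characteristics. It requires neither stationarity nor the absence of phase transition.

This note gives a short proof of the whole of their theorem. A small power of the pseudolikelihood ratio turns out to have exponentially small expectation, as one sees by integrating out one factor at a time. That is the only probabilistic estimate needed. The proof counts no local configurations, uses no law of large numbers or large deviation principle, and needs no quantitative bound on the Hessian. It relies on the inequalities of Hölder and Markov and on the Borel–Cantelli lemma.

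The model and the earlier proofs are described in §2. The theorem is stated and proved in §3.

## 2. Parameter estimation

*Field model.* Let $\Omega$ be a finite set and $R$ a positive integer. Let $G_0\subset\{-R,\dots,R\}^d\setminus\{0\}$ be symmetric, and let $G_s=s+G_0$ be the set of neighbors of $s\in\mathbb Z^d$. For each $n$, let $S_n\subset\mathbb Z^d$ be a cube with $n$ sites on a side, with interior
$$S_n^0=\{s\in S_n: G_s\subset S_n\}.$$
For $x\in\Omega^{S_n}$ and $s\in S_n^0$, write ${}_sx=(x_{s+r})_{r\in G_0}$.

Fix a function $\Psi:\Omega\times\Omega^{G_0}\to\mathbb R^m$, and for $\theta\in\mathbb R^m$ put
$$p_\theta(\alpha\mid\beta)=\frac{\exp\{\theta\cdot\Psi(\alpha,\beta)\}}{\sum_{\gamma\in\Omega}\exp\{\theta\cdot\Psi(\gamma,\beta)\}},\qquad \alpha\in\Omega,\ \beta\in\Omega^{G_0}. \tag{2.1}$$
The $n$th observation is a random element $X=X(n)$ of $\Omega^{S_n}$ such that
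$$P(X_s=\alpha\mid X_r,\ r\ne s)=p_{\theta_0}(\alpha\mid{}_sX)\qquad\text{for all } s\in S_n^0,\ \alpha\in\Omega, \tag{2.2}$$
where $\theta_0\in\mathbb R^m$ is the unknown parameter. Nothing is assumed about the conditional laws at boundary sites. The observations $X(1),X(2),\dots$ are defined on one probability space and may depend on each other in any way.

*Maximum pseudolikelihood.* The pseudolikelihood of $x\in\Omega^{S_n}$ is
$$PL_n(x;\theta)=\prod_{s\in S_n^0}p_\theta(x_s\mid{}_sx).$$
Let $M_n(x)$ be the set, possibly empty, of its maximizers over $\theta\in\mathbb R^m$.

*Earlier proofs.* Geman and Graffigne [7, §4] apply a conditional strong law twice. It shows first that every neighborhood configuration occurs with positive frequency, and then that the empirical conditional probabilities converge. Three further lemmas establish strict concavity, bound the Hessian of an auxiliary function, and show that this function approximates the normalized log pseudolikelihood ratio. Related arguments, based on averaging over conditionally independent sites, are given by Jensen and Møller [13] and in the books of Guyon [9] and Winkler [16]. Csiszár and Talata [6] sharpen the frequency estimates.

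Gidas [8] and Comets [5] treat likelihood and pseudolikelihood together, the latter through large deviation estimates for Gibbs fields. For other models, Chatterjee [4] and Bhattacharya and Ramanan [3] obtain rates of convergence in probability from two separate estimates, one on the score and one on the curvature.

The devices combined below are classical. Separated sublattices come from Besag's coding method [1]. Recombining such classes by a convexity inequality is an idea of Hoeffding [10], developed by Janson [12]. Expected square roots of likelihood ratios are the tool of Kakutani [14] and of Ibragimov and Has'minskii [11], and the finite covering is Wald's [15]. The bound (3.4) is the usual finite energy property; see [6, Lemma A.5]. The variance formula (3.6) and the reduction to a sphere are both in [7]. What this note contributes is the observation that Lemma 1 below replaces all the frequency and curvature estimates.

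## 3. Consistency of pseudolikelihood

DEFINITION. The parameter $\theta_0$ is *identifiable* if for each $\theta\ne\theta_0$ there is a $\beta\in\Omega^{G_0}$ with $p_\theta(\cdot\mid\beta)\ne p_{\theta_0}(\cdot\mid\beta)$.

THEOREM (Geman and Graffigne [7]). *In the setting of §2, suppose that each $X(n)$ satisfies (2.2) and that $\theta_0$ is identifiable. Then, with probability one:*

(a) *$\theta\mapsto\log PL_n(X(n);\theta)$ is strictly concave for all large $n$;*

(b) *$M_n(X(n))$ has exactly one element for all large $n$;*

(c) *$\sup_{\theta\in M_n(X(n))}|\theta-\theta_0|\to0$ as $n\to\infty$.*

REMARK. The proof also gives an exponential bound. For each $\varepsilon>0$ there is a $c>0$ such that, for all large $n$, with probability at least $1-e^{-cn^d}$ the maximizer exists, is unique, and lies within $\varepsilon$ of $\theta_0$. Bounds of this kind were obtained by large deviation methods in [5].

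PROOF OF THEOREM. Put $K=(2R+1)^d$ and
$$L_n(\theta)=\frac{PL_n(X(n);\theta)}{PL_n(X(n);\theta_0)}.$$
We use two lemmas, the second of which is deterministic.

LEMMA 1. *For each $\theta\ne\theta_0$ there is a $\rho\in(0,1)$ such that*
$$E\big[L_n(\theta)^{1/(2K)}\big]\le\rho^{(n-4R)^d/K}\qquad\text{for all } n>4R.$$

LEMMA 2. *Let $x\in\Omega^{S_n}$ and $\varepsilon>0$. Suppose that $PL_n(x;\theta)<PL_n(x;\theta_0)$ whenever $|\theta-\theta_0|=\varepsilon$. Then $\log PL_n(x;\cdot)$ is strictly concave on $\mathbb R^m$, and $M_n(x)$ is a single point, at distance less than $\varepsilon$ from $\theta_0$.*

Grant these for the moment. Fix $\theta\neq\theta_0$ and take $\rho$ from Lemma 1. The set
$$U_\theta=\{\phi\in\mathbb R^m:\ \rho\,p_\phi(\alpha\mid\beta)<p_\theta(\alpha\mid\beta)\text{ for all }\alpha,\beta\}$$
is open and contains $\theta$. The pseudolikelihood has at most $n^d$ factors, so $\rho^{n^d}L_n(\phi)\le L_n(\theta)$ for all $\phi\in U_\theta$. For $n>4R$, Markov's inequality and Lemma 1 give
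$$P\big(L_n(\phi)\ge1\text{ for some }\phi\in U_\theta\big)\le P\big(L_n(\theta)\ge\rho^{n^d}\big)\le\rho^{[(n-4R)^d-n^d/2]/K}. \tag{3.1}$$

Now fix $\varepsilon>0$. Finitely many of the sets $U_\theta$ cover the sphere $|\phi-\theta_0|=\varepsilon$. Hence, for some $c>0$ and all large $n$,
$$P\big(L_n(\phi)\ge1\text{ for some }\phi\text{ with }|\phi-\theta_0|=\varepsilon\big)\le e^{-cn^d}. \tag{3.2}$$
By the Borel–Cantelli lemma, almost surely $X(n)$ satisfies the hypothesis of Lemma 2 for all large $n$. Taking $\varepsilon=1,\frac12,\frac13,\dots$ proves (a), (b) and (c). ∎

PROOF OF LEMMA 1. Write $X=X(n)$, and set
$$h_s=\sqrt{\frac{p_\theta(X_s\mid{}_sX)}{p_{\theta_0}(X_s\mid{}_sX)}}\quad(s\in S_n^0),\qquad A(\beta)=\sum_{\alpha\in\Omega}\sqrt{p_\theta(\alpha\mid\beta)\,p_{\theta_0}(\alpha\mid\beta)}.$$
Since $\sqrt{ab}\le(a+b)/2$, with equality only when $a=b$, we have $0<A\le1$, and identifiability gives a $\beta^*$ with $A(\beta^*)<1$. By (2.2),
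$$E[h_s\mid X_r,\ r\ne s]=A({}_sX). \tag{3.3}$$

Let $B_s=\{s\}\cup G_s$, and let $\mathcal F_s$ be the $\sigma$-field generated by the $X_r$ with $r\in S_n\setminus B_s$. Call $s$ *deep* if $B_s\subset S_n^0$. There are at least $(n-4R)^d$ deep sites. Let $\delta=\min_{\alpha,\beta}p_{\theta_0}(\alpha\mid\beta)>0$. By (2.2), each neighbor of a deep site takes any prescribed value with probability at least $\delta$, conditionally on all the other sites, and hence conditionally on any subset of them. Prescribing the neighbors one after another gives
$$P({}_sX=\beta^*\mid\mathcal F_s)\ge\delta^{|G_0|}\qquad\text{for deep } s. \tag{3.4}$$
Put $\rho=1-\delta^{|G_0|}(1-A(\beta^*))\in(0,1)$. By (3.3) and (3.4), for $s\in S_n^0$,
$$E[h_s\mid\mathcal F_s]=E[A({}_sX)\mid\mathcal F_s]\le\begin{cases}\rho&\text{if $s$ is deep},\\ 1&\text{otherwise.}\end{cases} \tag{3.5}$$

Split $S_n^0$ into classes $C_1,\dots,C_K$ according to the residues of the coordinates modulo $2R+1$. Let $N_j$ be the number of deep sites in $C_j$. If $s\ne t$ lie in the same class, then $B_s$ and $B_t$ are disjoint, so $h_t$ is $\mathcal F_s$-measurable. We can therefore use (3.5) to remove the factors of $\prod_{s\in C_j}h_s$ one at a time, obtaining
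$$E\prod_{s\in C_j}h_s\le\rho^{N_j}.$$
Finally, by Hölder's inequality,
$$E\big[L_n(\theta)^{1/(2K)}\big]=E\prod_{j=1}^K\Big(\prod_{s\in C_j}h_s\Big)^{1/K}\le\prod_{j=1}^K\rho^{N_j/K}\le\rho^{(n-4R)^d/K}.\qquad∎$$

PROOF OF LEMMA 2. Let $f=\log PL_n(x;\cdot)$. For any $\theta$ and any unit vector $u$, differentiating the logarithm of (2.1) twice gives
$$\frac{d^2}{dt^2}f(\theta+tu)\Big|_{t=0}=-\sum_{s\in S_n^0}\operatorname{Var}_{\alpha\sim p_\theta(\cdot\mid{}_sx)}\big[u\cdot\Psi(\alpha,{}_sx)\big]\le0. \tag{3.6}$$
Suppose that equality holds for some $\theta$ and $u$. Since $p_\theta>0$, the number $u\cdot\Psi(\alpha,{}_sx)$ is then independent of $\alpha$ for every $s\in S_n^0$. By (2.1) this forces $f(\theta_0+\varepsilon u)=f(\theta_0)$, contrary to the hypothesis. So $f$ is strictly concave.

By the hypothesis again, the maximum of $f$ over the closed ball $|\theta-\theta_0|\le\varepsilon$ is attained at an interior point. A local maximizer of a strictly concave function is its unique global maximizer. ∎
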